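# Estimating Worst-Case Data with Outcome Feedback: The Adaptivity Gap Is Θ(log n)

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a linear statistic of $n$ adversarially chosen values, collected through an arbitrary sequential sampling protocol. We ask how much the minimax mean squared error can drop when the learner steers the collection using the values it has already seen. For bounded values, the largest possible factor is $\Theta(\log n)$. Under a $p$-th moment bound with $p\ge2$, it is $\Theta(\min\{p,\log n\})$. The upper bound holds for every protocol with known transitions, even if the learner without feedback must use a linear estimator. The lower bound needs only two rounds of observation, and a factor $\Omega(\log n/(\log\log n)^2)$ persists when the statistic is the population mean. With unknown transitions, the factor can be polynomial in $n$.

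## 1 Introduction

Surveys, randomized experiments and policy evaluation all estimate an average of values that are only partly observed. In the design-based model these values are fixed and arbitrary, and all randomness comes from the collection process. That process is often sequential, so the learner can run a pilot study and use its results to decide what to measure next. We call this *outcome feedback*. A learner is *oblivious* if it uses the observed values only to form its final estimate.

The general minimax theory of this model concerns oblivious learners. Chen, Valiant and Valiant (2020), for example, allow any joint distribution of a sample set and a target set, provided that it does not depend on the values. This leaves a basic question: by how much can outcome feedback reduce the minimax risk?

The existing answers cover particular protocols. For bounded values, feedback does not improve the rate when only the sample size is limited, or in selective prediction (Drucker, 2013; Qiao and Valiant, 2019). Tao (2026) proves that it has no minimax value in a symmetric model of surveys with nonresponse. On the other hand, Heinrich (2024) finds polynomial gains for certain mixed-norm classes. To our knowledge, for bounded values there was neither an upper bound covering all protocols nor an example with an unbounded gain.

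We determine the largest gain up to a universal constant.

- **Known transitions (Theorem 3).** The largest gain is $\Theta(\log n)$ for bounded values and $\Theta(\min\{p,\log n\})$ under a $p$-th moment bound, $p\ge2$. So a lower bound against oblivious linear methods applies to all methods after losing this factor, which is constant under a second moment bound.
- **Population mean (Theorem 8).** Our tight example lets the learner select the target set. For the population mean under a deterministic constraint on the sample, we obtain a gain of $\Omega(\log n/(\log\log n)^2)$. We do not close the remaining $(\log\log n)^2$ factor in this special case.
- **Unknown transitions (Theorem 9).** If the transition function is one of $N$ candidates, the gain is $O(N\log n)$, and it can be $\Omega(N)$ with $n$ polynomial in $N$.

The upper bound starts from the classical fact that adaptivity is useless under a Gaussian prior (Wasilkowski and Woźniakowski, 1984). Such a prior must be truncated, and paying for the truncation additively can overwhelm the risk. We avoid any additive term by comparing two nested truncations along a direction that the learner has not observed.

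The lower bound is the harder part. The learner must find a part of the population where an unobserved effect is unusually small, without observing that effect. Our algorithm reweights the population toward larger values, one attribute at a time. Each effect it meets raises the weighted mean, and this mean is bounded, so most effects must be small. A little noise makes the weights stable enough for the same conclusion to hold for a withheld group.

### 1.1 Related Work

**Oblivious collection.** Chen et al. (2020) use a semidefinite relaxation to approximate the best linear estimator for a fixed sampling process, and Brown-Cohen (2021) gives faster algorithms. Our Lemma 1 extends their duality argument to include the choice of the process. Recent minimax results treat finite populations (Aronow and Lopatto, 2026) and network experiments (Kandiros et al., 2026; Karwa and Airoldi, 2026).

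**Adaptive collection.** The value of feedback depends on how performance is measured.

*Bayesian and instance-wise criteria.* Bayes-optimal survey designs can be adaptive (Zacks, 1969). Adaptive Neyman allocation competes with the best treatment probability for the given outcomes (Dai et al., 2023). Neither result compares minimax risks.

*Minimax risk of deterministic methods.* Adaptivity does not help in recovering a linear functional on a convex symmetric class (Bakhvalov, 1971).

*Minimax risk of randomized methods.* This is our setting. Novak (1996) asked whether adaptivity helps randomized methods for linear problems, and Heinrich (2024) showed that it can, even for scalar means. His examples limit the number of queries and use specially chosen norms. We keep the standard moment classes and allow any protocol. Our distinction between reacting to the sampling process and reacting to the values is the one drawn by Tao (2026).

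## 2 Problem Formulation

There are $n$ units with unknown values $x\in\mathcal X_p=\{x\in\mathbb R^n:\|x\|_p\le1\}$. Here $p\in[2,\infty]$ and $\|x\|_p=(\frac1n\sum_i|x_i|^p)^{1/p}$, so $\mathcal X_\infty=[-1,1]^n$. A *protocol* is a finite rooted tree of states, known to the learner, with the following structure:

- Each inner state belongs to the learner or to nature. Nature moves according to a transition function that does not depend on $x$.
- Each state carries a set of units whose values are revealed on arrival.
- Each leaf $\ell$ carries a target vector $b_\ell\in\mathbb R^n$.

> **Protocol 1: Data collection**
>
> 1. The adversary fixes $x\in\mathcal X_p$, and play starts at the root.
> 2. At each state, the learner sees the state and the values it reveals. The owner of an inner state then picks a child.
> 3. At a leaf $\ell$, the learner outputs $\hat y$ and suffers $(\hat y-\langle b_\ell,x\rangle)^2$.

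A single move by nature gives the model of Chen et al. (2020). Other examples are surveys with arbitrary costs and random nonresponse, experiments whose units are potential outcomes, and policy evaluation in a known Markov decision process with worst-case rewards.

A learner's moves and output are measurable functions of the state, the revealed real values and a private seed. An oblivious learner's moves ignore the values. They may still respond to nature's moves, and its estimator is unrestricted. A learner is *linear* if it is oblivious and outputs a linear combination of the revealed values, with coefficients determined by the leaf and the seed.

The risk of a learner is the supremum of its expected loss over $x\in\mathcal X_p$. Let
$$R_p^{\rm ada}\le R_p^{\rm obl}\le R_p^{\rm lin}$$
be the infimum of the risk over all, oblivious and linear learners, respectively. The *adaptivity gap* $G_p(n)$ is the supremum of $R_p^{\rm obl}/R_p^{\rm ada}$ over protocols on $n$ units with $R_p^{\rm ada}>0$.

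**Notation.** Let $\kappa=\min\{p,\ln(4n)\}$, and let $A_\ell$ be the set of units revealed on the path to $\ell$. We write $|v|$ for the Euclidean norm and $\bar x_S$ for the mean of $x$ over $S$. For a function $f$ on $[q]$, $\operatorname{avg}f$ is its uniform average.

### 2.1 Occupancy Measures

The *occupancy measure* of an oblivious learner is the distribution of its leaf. Let $\Delta$ be the set of these distributions. For any learner and any fixed $x$, the leaf distribution $Q_x$ also lies in $\Delta$, because an oblivious learner can simulate it with $x$ hard-wired.

**Lemma 1.** *There are $v_1,\dots,v_n\in\mathbb R^n$ with $(|v_1|,\dots,|v_n|)\in\mathcal X_p$ such that*
$$\sum_\ell Q(\ell)\sigma_\ell^2\ge R_p^{\rm lin}\quad\text{for all }Q\in\Delta,$$
*where $\sigma_\ell$ is the distance from $\sum_ib_{\ell,i}v_i$ to $\operatorname{span}\{v_i:i\in A_\ell\}$.*

*Proof.* A linear learner with finite risk and random coefficient vector $a$ has expected loss $x^\top Mx$, where $M=\mathbb E[(a-b_\ell)(a-b_\ell)^\top]$. The set of these matrices is convex, since the seed can select between two learners.

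The set $\mathcal C=\{\Sigma\succeq0:(\sqrt{\Sigma_{ii}})_i\in\mathcal X_p\}$ is compact, and it is convex because $p\ge2$. It contains $xx^\top$ for every $x\in\mathcal X_p$. The minimax theorem for a bilinear function on two convex sets, one of them compact (Sion, 1958), gives
$$R_p^{\rm lin}\le\inf_M\max_{\Sigma\in\mathcal C}\operatorname{tr}(M\Sigma)=\max_{\Sigma\in\mathcal C}\inf_M\operatorname{tr}(M\Sigma).$$
Write a maximizer $\Sigma$ as the Gram matrix of $v_1,\dots,v_n$. Given $Q\in\Delta$, use at each leaf the coefficients that attain $\sigma_\ell$. This linear learner has $\operatorname{tr}(M\Sigma)=\sum_\ell Q(\ell)\sigma_\ell^2$. ∎

## 3 Algorithm

This section describes a protocol with bounded values and a learner, Algorithm 1, that gains a factor $\Omega(\log n)$ on it. There are three components: a small population that imitates a product space, a reweighting procedure, and a safeguarded estimator.

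Let $n$ be sufficiently large, and set
$$L=\Big\lfloor\frac{\ln n}{81}\Big\rfloor,\quad k=L^3,\quad\tau=\frac1{4L},\quad W=e^{5L},\quad\eta=e^{-2L},\quad q=\lceil e^{16L}\rceil.$$

### 3.1 Population and Protocol

Each unit $i$ has a public label $z^i\in[q]^k$, whose coordinates we call attributes. A subset of $[q]^k$ is *additive* if it has the form $\{z:\sum_ju_j(z_j)>r\}$. Intersecting an additive set with $\{z_j=c\}$ keeps it additive: subtract a large constant from $u_j(c')$ for all $c'\ne c$.

Write $\mathbb P_U,\mathbb E_U$ for a uniform element of $[q]^k$, and $\mathbb P_n,\mathbb E_n$ for a uniform unit and its label.

**Lemma 2.** *There is a universal $C_0$ with the following property. For any $k,q,\delta$ and $n\ge C_0kq/\delta^2$, there are labels such that $|\mathbb P_n(S)-\mathbb P_U(S)|\le\delta$ for all additive $S$.*

*Proof.* Additive sets are homogeneous halfspaces in the one-hot encoding of $z$, so their VC dimension is at most $kq$. For a class of VC dimension $d$, the expected largest deviation on $n$ independent samples is $O(\sqrt{d/n})$ (Vershynin, 2018, Theorem 8.3.23). ∎

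Fix such labels with $\delta=q^{-2}$. This is possible because $C_0kq^5\le e^{81L}\le n$. Define the *groups* $B_{j,c}=\{i:z^i_j=c\}$, each of which has more than $k$ units. Nature does not move in our protocol:

1. The learner picks a group $B=B_{j,c}$ and observes all values outside it.
2. It picks $R\subseteq B$ with $|R|\le k$ and observes the values on $R$.
3. It picks a nonempty $T\subseteq B\setminus R$ and estimates $\bar x_T$.

> **Algorithm 1: Reweight and Check**
>
> 1. Draw $(j,c)$ uniformly from $[k]\times[q]$ and pick $B=B_{j,c}$. Let $x^B$ equal $x$ outside $B$ and $0$ on $B$.
> 2. Run Algorithm 2 on $x^B$ for $j-1$ rounds, and let $\omega=\omega_{j-1}$.
> 3. Compute the mass $\mu=q\,\mathbb E_n[\omega1_B]$ and the forecast $\hat F=\mathbb E_n[x^B\omega]$.
> 4. If $\mu\ge1/2$, draw $k+k^2$ units independently from the distribution $\beta\propto\omega1_B$. The first $k$ form $R$, and the rest form $T$.
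> 5. If $\mu<1/2$ or two draws coincide, finish with any legal moves and output $0$. Otherwise pick $R$ and $T$, and output the point of $[\bar x_R-\tau,\bar x_R+\tau]$ closest to $\hat F$.

> **Algorithm 2: Reweight**
>
> **Input:** $y\in[-1,1]^n$. **Initialize:** $w_0=\omega_0=1$.
>
> **For** $t=1,2,\dots$:
>
> 1. For each $c\in[q]$, let $g_t(c)=q\,\mathbb E_n[y\,\omega_{t-1}1_{B_{t,c}}]$ and $Y_t(c)=g_t(c)+\eta\xi_{t,c}$, with independent $\xi_{t,c}\sim N(0,1)$.
> 2. Let $h_t$ be $Y_t-\operatorname{avg}Y_t$ clipped to $[-\tau,\tau]$, and let $m_t=L(h_t-\operatorname{avg}h_t)$.
> 3. Set $w_t(z)=w_{t-1}(z)(1+m_t(z_t))$ and $\omega_t=\min\{w_t,W\}$.

### 3.2 Reweighting

Round $t$ moves weight toward the values of attribute $t$ on which the input is large. The weights form a Riesz product, a standard device in harmonic analysis. Since $|m_t|\le1/2$ and $\operatorname{avg}m_t=0$, they are positive and satisfy
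$$\mathbb E_Uw_t=1,\qquad\mathbb E_Uw_t^2\le e^{L^2\Lambda_t},\qquad\text{where }\Lambda_t=\sum_{s\le t}\operatorname{avg}h_s^2.\tag{1}$$

Taking logarithms shows that $\{w_t>r\}$ is additive for $r>0$. Also $\omega_t=\int_0^W1\{w_t>r\}\,dr$ and $qW\delta\le e^{-L}$. Lemma 2 therefore gives, for all $c$ and all $j>t$,
$$|\mathbb E_n\omega_t-\mathbb E_U\omega_t|\le e^{-L},\qquad\big|q\,\mathbb E_n[\omega_t1_{B_{j,c}}]-\mathbb E_U\omega_t\big|\le e^{-L}.\tag{2}$$

The noise makes the law of the weights insensitive to the withheld group. This use of noise comes from adaptive data analysis (Dwork et al., 2015).

### 3.3 Estimator

The forecast $\hat F$ assumes that, after reweighting, $B$ has the same mean as the rest of the population. A few groups may violate this badly, and the sample $R$ limits the error on them to $2\tau$ with high probability. Used alone, $R$ would only guarantee squared error of order $1/k$. Our goal is $1/(kL)$.

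## 4 Analysis

Our main result is the following.

**Theorem 3.** *For every $n$, every $p\in[2,\infty]$ and every protocol on $n$ units,*
$$R_p^{\rm lin}\le180\,\kappa\,R_p^{\rm ada}.$$
*Conversely, $G_p(n)\ge c_0\kappa$ for a universal $c_0>0$. Hence $G_p(n)=\Theta(\min\{p,\ln(4n)\})$.*

We first bound the gain on an arbitrary protocol. We then bound the oblivious and adaptive risks on the protocol of Section 3.

**Bounding the gain.** This is the first half of the theorem.

**Lemma 4.** *Every learner has risk at least $R_p^{\rm lin}/(180\kappa)$.*

*Proof.* Let $V$ have the vectors of Lemma 1 as its rows. Draw $\theta\sim N(0,I_n)$, and put
$$\rho=\sqrt{2\kappa},\qquad x(\theta)=\frac{V\theta}{\rho+1},\qquad K'=\{\|V\theta\|_p\le\rho\},\qquad K=\{\|V\theta\|_p\le\rho+1\}.$$
Then $x(\theta)\in\mathcal X_p$ on $K$. For $|e|\le1$ we have $|\langle v_i,e\rangle|\le|v_i|$, so $\|Ve\|_p\le1$ and $K'+e\subseteq K$.

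We claim that $\mathbb P(K')\ge1/2$. If $\kappa=p$, apply Markov's inequality to $\mathbb E\|V\theta\|_p^p\le p^{p/2}$. If $\kappa=\ln(4n)$, a union bound shows that $|\langle v_i,\theta\rangle|\le\rho|v_i|$ for all $i$ with probability at least $1/2$.

Now fix the learner's seed and a move for nature at each of its states. Let $E_\ell$ be the set of $\theta$ for which play on $x(\theta)$ ends at $\ell$. Suppose $\sigma_\ell>0$. Let $e$ be the unit vector along the component of $\sum_ib_{\ell,i}v_i$ orthogonal to $\operatorname{span}\{v_i:i\in A_\ell\}$.

Moving $\theta$ along $e$ changes no value revealed on the path to $\ell$. Thus $E_\ell$ is a union of lines $\{\theta^\perp+ze:z\in\mathbb R\}$ with $\theta^\perp\perp e$, and the output is constant on each line. The loss on such a line is $\sigma_\ell^2(z-c)^2/(\rho+1)^2$ for some constant $c$.

Apply the one-dimensional inequality of Lemma 10 (Appendix A.1) to the sections of $K'$ and $K$ by each line, and integrate over $\theta^\perp$:
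$$\mathbb E_\theta[\text{loss}\cdot1_{E_\ell\cap K}]\ge\frac{\sigma_\ell^2\,\mathbb P(E_\ell\cap K')}{15(\rho+1)^2}.$$
This also holds when $\sigma_\ell=0$. Sum over $\ell$, and average over the seed and nature's moves. Since $Q_{x(\theta)}\in\Delta$ for every $\theta$, Lemma 1 yields
$$\text{risk}\ge\frac{\mathbb E_\theta\big[1_{K'}\sum_\ell Q_{x(\theta)}(\ell)\sigma_\ell^2\big]}{15(\rho+1)^2}\ge\frac{R_p^{\rm lin}}{30(\rho+1)^2}.$$
Finally, $\kappa\ge\ln4$ implies $(\rho+1)^2\le3\rho^2=6\kappa$. ∎

**Bounding the oblivious risk.** Against an oblivious learner we can take signs of the Gaussian vector instead of shrinking it, as in semidefinite rounding (Nesterov, 1998).

**Lemma 5.** *Let $v_1,\dots,v_n$ be unit vectors in a Euclidean space. Suppose that every leaf $\ell$ has a vector $d\ne0$, orthogonal to all $v_i$ with $i\in A_\ell$, such that $\langle\sum_ib_{\ell,i}v_i,d\rangle^2\ge\sigma^2|d|^2$. Then $R_\infty^{\rm obl}\ge2\sigma^2/\pi$.*

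*Proof.* Let $x_i=\operatorname{sign}\langle v_i,\theta\rangle$ for a standard Gaussian $\theta$. Condition on the seed and the leaf, which are independent of $\theta$. The standard normal variable $Z=\langle d,\theta\rangle/|d|$ is independent of the output, and $\mathbb E[x_iZ]=\sqrt{2/\pi}\,\langle v_i,d\rangle/|d|$. By Cauchy–Schwarz,
$$\mathbb E(\langle b_\ell,x\rangle-\hat y)^2\ge\big(\mathbb E[(\langle b_\ell,x\rangle-\hat y)Z]\big)^2\ge2\sigma^2/\pi.\qquad∎$$

For the protocol of Section 3, take orthonormal vectors $e_{j,c}$ and $e_i$ indexed by the groups and the units. At a leaf $(B_{j,c},R,T)$, use
$$v_i=\frac1{\sqrt{2k}}\sum_{t=1}^ke_{t,z^i_t}+\frac{e_i}{\sqrt2},\qquad d=e_{j,c}-\frac1{\sqrt k}\sum_{i\in R}e_i.$$
Then $|d|^2\le2$ and $\langle v_i,d\rangle=1\{i\in B_{j,c}\setminus R\}/\sqrt{2k}$. Lemma 5 applies with $\sigma^2=1/(4k)$, so
$$R_\infty^{\rm obl}\ge\frac1{2\pi k}.\tag{3}$$

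**Bounding the adaptive risk.** Fix $x\in[-1,1]^n$. For a group $B=B_{j,c}$, the quantities $\omega,\mu,\beta,\hat F$ in Algorithm 1 are functions of $(Y_1,\dots,Y_{j-1})$. So is
$$\Psi_B=\begin{cases}\min\{\tau,|\langle\beta,x\rangle-\hat F|\}^2&\text{if }\mu\ge1/2,\\1&\text{otherwise.}\end{cases}$$

The *ideal run* applies Algorithm 2 to the complete vector $x$ for $k$ rounds. The learner cannot execute this run, but it lets us evaluate all the functions $\Psi_B$ on one sequence $Y_1,\dots,Y_k$. The following key lemma is proved in Appendix A.2.

**Lemma 6.** *In the ideal run, if $|\eta\xi_{t,c}|\le e^{-L}$ for all $t$ and $c$, then*
$$\frac1{kq}\sum_{j,c}\Psi_{B_{j,c}}\le\frac6{kL}+50e^{-2L}.$$

**Lemma 7.** *For sufficiently large $n$, Algorithm 1 has risk at most $49/(kL)$.*

*Proof.* The hypothesis of Lemma 6 fails with probability at most $2kq\exp(-e^{2L}/2)$.

Fix $B=B_{j,c}$ and compare the laws of $(Y_1,\dots,Y_{j-1})$ in the actual and ideal runs. Given the same history, both runs use the same $\omega_{t-1}\le W$. For $t<j$, their values of $g_t(c')$ therefore differ by at most
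$$qW\,\mathbb P_n(z_t=c',z_j=c)\le qW(q^{-2}+\delta)=2W/q.$$
By the chain rule, the KL divergence between the two laws is at most
$$kq\cdot\frac{(2W/q)^2}{2\eta^2}\le2ke^{-2L}.$$
Pinsker's inequality bounds their total variation distance by $\sqrt k\,e^{-L}$. Since $0\le\Psi_B\le1$, the actual run with a uniformly random group satisfies
$$\mathbb E\Psi_B\le\frac6{kL}+e^{-\Omega(L)}.\tag{4}$$

Now condition on $B$ and $\omega$. If $\mu<1/2$, the loss is at most $1=\Psi_B$. Otherwise $\max_i\beta_i\le2Wq/n\le e^{-L}$, so two draws coincide with probability at most $4k^4e^{-L}$. At this additive cost we may analyze the output $\hat y$ as if repeated draws were allowed.

Let $\nu=\langle\beta,x\rangle$. By Hoeffding's inequality, $[\bar x_R-\tau,\bar x_R+\tau]$ contains $\nu$ except with probability $2e^{-L/32}$. When it does,
$$|\hat y-\nu|\le\min\{|\hat F-\nu|,2\tau\}\le2\sqrt{\Psi_B}.$$
In all cases $|\hat y-\nu|\le3$. Also $\mathbb E(\bar x_T-\nu)^2\le k^{-2}$. The conditional expected loss is thus at most $8\Psi_B+2k^{-2}+e^{-\Omega(L)}$. Combining this with (4) and $k=L^3$ proves the lemma. ∎

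*Proof of Theorem 3.* Lemma 4 gives the upper bound. By (3) and Lemma 7, $G_\infty(n)\ge L/(98\pi)=\Omega(\ln n)$ for large $n$. The adaptive risk here is positive by (3) and Lemma 4. Small $n$ are covered by $G_\infty(n)\ge1$.

For finite $p$, let $n_0=\min\{n,\lfloor e^p\rfloor\}$, so that $\kappa\le\ln(4n_0)$. Use a protocol that involves only the first $n_0$ units. The projection of $\mathcal X_p$ onto these coordinates contains the cube of radius $\lambda=(n/n_0)^{1/p}$. It is contained in the cube of radius $n^{1/p}\le e\lambda$. Minimax risks scale with the squared radius, so $G_p(n)\ge e^{-2}G_\infty(n_0)=\Omega(\kappa)$. ∎

**Two variants.** The gain does not depend on letting the learner select the target. A downward-closed family $\mathcal S$ of sets of units defines a protocol in which the learner queries units one at a time, keeps its sample in $\mathcal S$, and estimates the population mean.

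**Theorem 8.** *For infinitely many $n$, some such family has*
$$R_\infty^{\rm obl}/R_\infty^{\rm ada}=\Omega\big(\ln n/(\ln\ln n)^2\big).$$
*A learner that queries in two batches attains this gain.*

Knowledge of the transitions, in contrast, is essential for Theorem 3. Suppose nature follows one of $N$ given transition functions, and take the supremum over this choice in the definition of risk.

**Theorem 9.** *With $N$ candidate transition functions, $R_p^{\rm lin}\le180N\kappa R_p^{\rm ada}$. For every sufficiently large even $N$, there is a protocol for the population mean with $n\le64N^8$ and $R_\infty^{\rm obl}/R_\infty^{\rm ada}\ge N/17$.*

Both proofs are in Appendix B.

## 5 Conclusion

We have shown that, with known transitions, outcome feedback reduces the minimax risk of estimating a linear statistic by a factor of at most $O(\min\{p,\log n\})$, and that this order is attained. With unknown transitions the factor can be polynomial. For the population mean of bounded values, the largest gain lies between $\log n/(\log\log n)^2$ and $\log n$, up to constants. Its exact order remains open.

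## A Omitted Details for the Analysis

### A.1 An Auxiliary Lemma

**Lemma 10.** *Let $\varphi$ be the standard normal density, and let $I',I\subseteq\mathbb R$ be measurable with $I'+[-1,1]\subseteq I$. For every $c\in\mathbb R$,*
$$J:=\int_I(z-c)^2\varphi(z)\,dz\ge\frac1{15}\int_{I'}\varphi(z)\,dz.$$

*Proof.* By reflection, assume $c\ge0$. The points of $I'$ with $|z-c|\ge1/2$ have Gaussian measure at most $4J$.

Every other $z\in I'$ satisfies $z>-1/2$, so $\varphi(z)=e^{1/2-z}\varphi(z-1)\le e\,\varphi(z-1)$. Moreover, $z-1\in I$ and $|z-1-c|>1/2$. These points therefore have measure at most $4eJ$. The claim follows from $4+4e<15$. ∎

### A.2 Proof of the Key Lemma

Let $F_t=\mathbb E_n[x\omega_t]$. In the ideal run $\operatorname{avg}g_t=F_{t-1}$, so $\gamma_t=g_t-F_{t-1}$ has average zero. The hypothesis on the noise gives
$$|Y_t(c)-\operatorname{avg}Y_t-\gamma_t(c)|\le2e^{-L}.\tag{5}$$
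Clipping ensures $h_t\cdot(Y_t-\operatorname{avg}Y_t)\ge h_t^2$ pointwise. Since $m_t$ and $\gamma_t$ both have average zero, and $2L\tau\le1$,
$$\mathbb E_n[x\,\omega_{t-1}m_t(z_t)]=\operatorname{avg}(m_tg_t)=L\operatorname{avg}(h_t\gamma_t)\ge L\operatorname{avg}h_t^2-e^{-L}.\tag{6}$$

We show by induction that $\Lambda_t\le3/L$ for all $t\le k$, starting from $\Lambda_0=0$. Suppose this holds for $t-1$. Then $\Lambda_t\le3/L+\tau^2\le4/L$, and (1) gives $\mathbb E_Uw_s^2\le e^{4L}$ for all $s\le t$. By Markov's inequality and Lemma 2,
$$\mathbb P_n(w_s>W/2)\le4e^{4L}/W^2+\delta\le5e^{-L}/W.$$

The functions $\omega_s$ and $\omega_{s-1}(1+m_s(z_s))$ agree where $w_{s-1}\le W/2$, and they differ by at most $2W$ elsewhere. Together with (6), this gives
$$F_s\ge F_{s-1}+L\operatorname{avg}h_s^2-11e^{-L}\qquad(1\le s\le t).$$
We have $F_0\ge-1$, and $F_t\le\mathbb E_n\omega_t\le1+e^{-L}$ by (1) and (2). Summing over $s$ yields $L\Lambda_t\le2+12ke^{-L}\le3$, which completes the induction.

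Now fix $B=B_{j,c}$. We have
$$0\le1-\mathbb E_U\omega_{j-1}=\mathbb E_U(w_{j-1}-W)_+\le\mathbb E_Uw_{j-1}^2/W\le e^{-L}.$$
Hence (2) gives $|\mu-1|\le2e^{-L}$, and in particular $\mu\ge1/2$.

Since $g_j(c)=\mu\langle\beta,x\rangle$, we get $|\langle\beta,x\rangle-g_j(c)|\le2e^{-L}$. Also $|\hat F-F_{j-1}|\le\mu/q\le e^{-L}$. Using (5),
$$\sqrt{\Psi_B}\le\min\{\tau,|\gamma_j(c)|\}+3e^{-L}\le|h_j(c)|+5e^{-L}.$$
Squaring and averaging over $(j,c)$ gives at most $2\Lambda_k/k+50e^{-2L}$. This proves Lemma 6. ∎

## B Omitted Details for the Variants

Parameters are defined afresh in each subsection.

### B.1 Proof of Theorem 8

**Labels.** Let $L$ be a large integer, $k=L^6$, $q=2L^{15}$ and $t=\sqrt{2\ln(4L^4)}$. Apply Lemma 2 with a binary alphabet and $\delta=L^{-4}/4$ to obtain $L^{15}$ points of $\{\pm1\}^k$. Adding their negatives gives $z^1,\dots,z^q$, in which every coordinate is balanced.

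For a unit vector $u$, Hoeffding's inequality shows that the fraction of $c\in[q]$ with $|\langle u,z^c\rangle|>t$ is at most $2e^{-t^2/2}+2\delta=L^{-4}$. Also $|\langle u,z^c\rangle|\le L^3$ for all $c$. So for any $h:[q]\to[-2,2]$, the vector $\hat h=\frac1q\sum_ch(c)z^c$ satisfies
$$|\hat h|=\max_{|u|=1}\frac1q\sum_ch(c)\langle u,z^c\rangle\le t\operatorname{avg}|h|+2/L.\tag{7}$$
This is a version of the level-1 inequality (O'Donnell, 2014).

**Feasible samples.** Take $D=Lq^{2L}$ complete $q$-ary trees of depth $L$. Their leaves are the $n=Dq^L$ units, so $\ln n=\Theta(L\ln L)$.

For an inner node $a$, an index $j\in[k]$ and a sign $\varepsilon$, the *half* $H(a,j,\varepsilon)$ consists of the units below those children $c$ of $a$ with $z^c_j=\varepsilon$. A sample *skips* this half if it meets the subtrees of at most $k$ of those $q/2$ children.

A sample belongs to $\mathcal S$ if, for some $r\in\{0,\dots,L-1\}$, it skips $q^{2r}$ halves of depth-$r$ nodes in distinct trees. This family is downward closed.

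**Oblivious risk.** Take orthonormal vectors $e_H$ and $e_a$ indexed by the halves (as triples) and the non-root nodes. Each unit lies in $kL$ halves and below $L$ non-root nodes, counting itself. So
$$v_i=\frac1{\sqrt{2kL}}\sum_{H\ni i}e_H+\frac1{\sqrt{2L}}\sum_{a\text{ above }i}e_a$$
is a unit vector.

Given a feasible sample, let $d$ be the sum, over its $q^{2r}$ skipped halves $H$, of $e_H-k^{-1/2}\sum_ae_a$. The inner sum runs over the children in $H$ that the sample meets. Then $|d|^2\le2q^{2r}$.

The product $\langle v_i,d\rangle$ equals $1/\sqrt{2kL}$ below the unmet children in these halves and vanishes elsewhere. In particular, it vanishes on the sample. Since $q\ge4k$, each of these halves has at least $q^{L-r}/4$ units below unmet children. Hence
$$\Big\langle\frac1n\sum_iv_i,d\Big\rangle\ge\frac{q^r}{4D\sqrt{2kL}},$$
and Lemma 5 gives
$$R_\infty^{\rm obl}\ge\frac1{32\pi D^2kL}.\tag{8}$$

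**First batch.** At every inner node, mark a uniformly random set of $k$ children. Query the units that can be reached from a root through marked children. Let $\mu_a$ be the true mean below $a$. For reachable nodes, define $\hat\mu_a$ as the observed value at a unit, and otherwise as the average of $\hat\mu$ over the marked children.

For an inner node $a$, let $h_a(c)$ be the mean below its $c$-th child minus $\mu_a$. Call the batch *good* if, at every inner node, the averages of $h_a$ and $(h_a)_+$ over the marked children are within $L^{-2}$ of their averages over all children. Each function ranges over an interval of length at most 2. By Hoeffding's (1963) inequality for sampling without replacement, the batch is good except with probability $4ne^{-L^2/2}$. On a good batch, induction from the leaves gives $|\hat\mu_a-\mu_a|\le1/L$ for every reachable $a$.

In each tree, walk down from the root. Move to a marked child whenever one has an estimate more than $4/L$ above the current one, and stop at depth $L-1$ at the latest.

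On a good batch, each such move raises the true mean by more than $2/L$, so $L$ successive moves are impossible. No marked child of the stopping node $a$ therefore qualifies, and $h_a\le6/L$ on all of them. It follows that $\operatorname{avg}|h_a|=2\operatorname{avg}(h_a)_+\le14/L$. By (7),
$$|\hat h_a|\le(14t+2)/L.$$

**Second batch.** By the choice of $D$, some depth $r$ contains at least $q^{2r}$ stopping nodes. Select $q^{2r}$ of them. For each selected node $a$, draw $(j,\varepsilon)$ uniformly and independently, and withhold $H(a,j,\varepsilon)$. Query every unit outside the withheld halves. The first batch meets at most $k$ children of any node, so the combined sample is feasible.

Estimate the mean by replacing the sum over each withheld half with the sum over the opposite half. Node $a$ contributes the error $-\varepsilon(\hat h_a)_j/(Dq^r)$. Given the first batch, these $q^{2r}$ errors are independent and centered. The loss never exceeds 4, so
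$$R_\infty^{\rm ada}\le\frac{(14t+2)^2}{D^2kL^2}+16ne^{-L^2/2}=O\Big(\frac{\ln L}{D^2kL^2}\Big).$$
Comparing with (8) gives a ratio of $\Omega(L/\ln L)=\Omega(\ln n/(\ln\ln n)^2)$. ∎

### B.2 Proof of Theorem 9

**Upper bound.** Let $P_\vartheta(s)$ be the product of nature's probabilities on the path to state $s$ under candidate $\vartheta$. Define a known transition function that moves from a state $s$ of nature to its child $s'$ with probability $\sum_\vartheta P_\vartheta(s')/\sum_\vartheta P_\vartheta(s)$. If the denominator is zero, define it arbitrarily.

For every learner and every $x$, the expected loss under this function is the average of the $N$ expected losses. That average lies between $1/N$ times their maximum and their maximum. The claim follows from Lemma 4.

**Lower bound.** Choose a prime $q\in[4N^4,8N^4]$, and let the units be the points of $\mathbb F_q^2$. For $a\in[N]$ and $c\in\mathbb F_q$, let $B_{a,c}=\{(u,v):u+av=c\}$.

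The learner first observes at most $q/2$ units of its choice, and then picks a direction $a$. Under candidate $\vartheta\in[N]$, nature reveals all units if $a\ne\vartheta$. If $a=\vartheta$, it draws $c$ uniformly and reveals all units outside $B_{a,c}$.

An oblivious learner picks some direction $\vartheta$ with probability at least $1/N$. Use that candidate, and let $x$ be constant on each line $B_{\vartheta,c}$, with independent uniform signs. With probability at least $1/2$, the withheld line misses the first sample. Its unobserved sign then contributes $\pm1/q$ to the mean. Hence
$$R_\infty^{\rm obl}\ge\frac1{2Nq^2}.$$

For the adaptive learner, let $\mu$ be the population mean, $\mu_{a,c}$ the mean on $B_{a,c}$, and $V_a=\frac1q\sum_c(\mu_{a,c}-\mu)^2$. Under a uniform point $(u,v)$, the variables $u+av$ are pairwise independent. Bessel's inequality gives $\sum_aV_a\le1$, so at least $N/2$ directions have $V_a\le2/N$.

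For each $a$, draw $N^3$ independent uniform lines of direction $a$, and two independent uniform units on each line. This uses at most $2N^4\le q/2$ units in total. The average product of the two values is an unbiased estimate of $V_a+\mu^2$. By Hoeffding's inequality, all $N$ estimates are within $1/N$ of their means, except with probability $2Ne^{-N/2}$.

Pick $a$ uniformly among the $N/2$ directions with the smallest estimates. When the estimates are accurate, each of these directions has $V_a\le4/N$. Output the mean of the units that nature reveals. The expected loss given $a$ is zero if $a\ne\vartheta$ and $V_a/(q-1)^2$ if $a=\vartheta$. The latter case has probability at most $2/N$ given the first sample. Therefore
$$R_\infty^{\rm ada}\le\frac{8/N^2+2Ne^{-N/2}}{(q-1)^2},$$
and the ratio is at least $N/17$ for large $N$. ∎
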